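\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\ER}{\exists\R}
\newcommand{\SR}[1]{\Sigma_{#1}\R}
\newcommand{\Next}{\mathit{next}}
\newcommand{\Inf}{\mathit{inf}}
\newcommand{\Pay}{\mathit{Pay}}
\newcommand{\Bot}{\mathrm{Bot}}
\newcommand{\EC}{\mathrm{End}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\sw}{\mathrm{sw}}
\newcommand{\hf}{\tfrac12}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\abstractname}{Summary}

\title{The Exact Complexity of Non-Cooperative Rational Synthesis\\
for Stationary Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

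\begin{abstract}
We determine the complexity of the non-cooperative rational synthesis
problem (NCRSP) for stationary strategies in turn-based stochastic games.
For Muller objectives given by Boolean formulas, the problem was known to be
in 3-EXPTIME. We prove that it is complete for $\SR2^{\NP}$, the
existential-universal theory of the reals with NP queries on bit strings.
It is therefore in PSPACE and $\Sigma_3^p$-hard. For parity and terminal
reachability objectives it is $\SR2$-complete. Both lower bounds need only
two environment players. With one environment player, the two problems are
complete for $\ER^{\NP}$ and $\ER$, respectively. Finally, when the system
must win almost surely, they keep their full complexity with three
environment players, and become $\Sigma_2^p$-complete and NP-complete with one.
\end{abstract}

\section{Introduction}

In rational synthesis, a system plays a game on a graph against several
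environment players, each of whom has an objective of her own. One looks for
a strategy of the system that performs well when the environment settles on
a Nash equilibrium. The cooperative problem (CRSP) lets the system choose
the equilibrium. In the non-cooperative problem (NCRSP), the system commits
to a strategy and must reach a threshold $\mu$ in \emph{every} equilibrium
that the environment can form against it.

Ummels and Wojtczak \cite{UW11} showed that CRSP for stationary strategies in
stochastic games is in PSPACE. Hansen and S{\o}lvsten \cite{HS20} proved that
the existence of a stationary equilibrium meeting given payoff demands is
$\ER$-complete, already for acyclic games with seven players. NCRSP was
studied by Condurache et al.\ \cite{CFGR16} for non-stochastic games, and by
Koide, Takata and Seki \cite{KTS24a} for positional strategies in stochastic
games. The closest work to ours is a second paper by the latter authors
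\cite{KTS24b}. Its main theorem places NCRSP for stationary strategies and
Muller objectives in 3-EXPTIME. It gives no lower bound for this problem, and
we know of no later improvement.

Related results exist in other models. Pessimistic commitment in normal-form
games is NP-hard against two followers who play pure strategies \cite{CGM18}.
Suilen and P\'erez \cite{SP26} proved $\SR2$-completeness for stationary
policies in non-rectangular robust Markov decision processes. There, the
input may impose linear constraints between the probabilities at different
states. In NCRSP any such constraint has to arise from the players' incentives.

This paper replaces the 3-EXPTIME bound by the completeness results in
Table~\ref{tb}. All classes in the table are contained in PSPACE. The table
shows that the second real quantifier appears exactly when there is a second
environment player, and that Muller formulas cost exactly an NP oracle. The
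oracle cannot be removed from the general bound unless
$\Sigma_3^p\subseteq\SR2$, an inclusion that fails relative to some oracle
\cite{HMMP25}. As a by-product, the NEXPSPACE bound of \cite{KTS24b} for
positional environment players also drops to PSPACE. Two recent preprints
place $\ER$ \cite{Mei26} and $\SR2$ \cite{OAI26} in the counting hierarchy.
Granting them, the same holds for the parity column. Our proofs do not use them.

\begin{table}[ht]
\centering
\caption{Classes for which Stationary-NCRSP with $k$ environment players is
complete. TR stands for terminal reachability.}\label{tb}
\smallskip
\begin{tabular}{|c|c||c|c|c|}
\hline
threshold & $k$ & TR, Parity & Muller & Theorem\\ \hline\hline
given in the input, or $1/2$ & $\ge2$ & $\SR2$ & $\SR2^{\NP}$ & \ref{main}\\ \hline
given in the input, or $1/2$ & $1$ & $\ER$ & $\ER^{\NP}$ & \ref{one}\\ \hline
$1$ & $\ge3$ & $\SR2$ & $\SR2^{\NP}$ & \ref{asthree}\\ \hline
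$1$ & $1$ & NP & $\Sigma_2^p$ & \ref{asone}\\ \hline
\end{tabular}
\end{table}

\section{Basic Definitions}

Sections~\ref{games} and~\ref{problem} recall the games and the decision
problem of \cite{KTS24b}. Section~\ref{classes} introduces the complexity
classes. All reductions are polynomial-time many-one reductions.

\subsection{Games, Objectives and Strategies}\label{games}

An \emph{arena} is a finite directed graph with vertex set $V$ and initial
vertex $v_0$, in which every vertex $v$ has a nonempty set $\Next(v)$ of
successors. The players are $0$, the \emph{system}, and $1,\dots,k$, the
\emph{environment}. Player $i$ owns a set $V_i$ of vertices, and these sets
are disjoint. Each remaining vertex belongs to \emph{nature} and carries
positive rational transition probabilities, written in binary. A vertex $v$
is \emph{terminal} if $\Next(v)=\{v\}$. An arena is \emph{acyclic} if the
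loops at terminals are its only cycles.

For an infinite path $\pi$, let $\Inf(\pi)$ be the set of vertices it visits
infinitely often. A \emph{Muller} objective of player $i$ is a Boolean formula
$\phi_i$ over $V$. She wins $\pi$ if $\Inf(\pi)\models\phi_i$, where a set is
read as the assignment that makes exactly its members true. A \emph{parity}
objective assigns integer priorities to vertices and requires the least
priority in $\Inf(\pi)$ to be even. A \emph{terminal reachability} (TR)
objective requires a visit to a given set of terminals. TR objectives
translate into parity objectives, and these into Muller objectives, in
polynomial time. We write $\phi_i$ in all three cases.

A strategy of player $i$ maps each history ending in $v\in V_i$ to a
distribution on $\Next(v)$, with arbitrary real probabilities. It is
\emph{stationary} if the distribution depends only on $v$. A stationary
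strategy is \emph{uniform} if each distribution is uniform on its support,
and \emph{positional} if each support is a singleton. There are finitely many
uniform strategies. For a profile $\bar\sigma=(\sigma_0,\dots,\sigma_k)$, let
$\Pay_i^v(\bar\sigma)$ be the probability that player $i$ wins from $v$, and
put $\Pay_i=\Pay_i^{v_0}$.

\subsection{The Rational Synthesis Problem}\label{problem}

A strategy $\sigma_i$ is a \emph{best response} in $\bar\sigma$ if replacing
it by any other strategy does not increase $\Pay_i$. The profile is a
\emph{0-fixed Nash equilibrium} (0NE) if $\sigma_1,\dots,\sigma_k$ are best
responses. \emph{Stationary-NCRSP} takes a game and a rational
$\mu\in[0,1]$. It asks whether there is a stationary $\sigma_0$ such that
$\Pay_0(\bar\sigma)\ge\mu$ for every stationary 0NE $\bar\sigma$ containing
$\sigma_0$. We call such a $\sigma_0$ a \emph{solution}. By Lemma~\ref{mdp}
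below, allowing only stationary deviations gives the same problem. The class
of objectives is inserted in the name, as in Stationary-Muller-NCRSP.

\subsection{Complexity Classes}\label{classes}

Consider first-order sentences over $\R$ with $j$ alternating blocks of
quantifiers, the first existential, whose matrix is a Boolean combination of
integer polynomial inequalities. The class $\SR j$ consists of the problems
reducible to deciding their truth, and $\ER=\SR1$.

\begin{proposition}[{\cite{Ren92}, \cite[Remark 13.10]{BPR06}}]\label{pspace}
For every fixed $j$, $\SR j\subseteq\mathrm{PSPACE}$.
\end{proposition}

A \emph{query} is an expression
$\exists\zeta\in\{0,1\}^s.\ \Gamma(I_1,\dots,I_t,\zeta)$, where $\Gamma$ is a
Boolean circuit and $I_1,\dots,I_t$ are polynomial inequalities, read as truth
values. We define $\SR j^{\NP}$ like $\SR j$, except that queries may also
occur as atoms of the matrix. As in \cite{HMMP25}, the oracle thus sees bits
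and not real numbers.

Every NP predicate of the truth values of some inequalities can be written as
a query. For a polynomial-time predicate we can take $s=0$, and we call such
a query \emph{deterministic}. Deterministic queries add no power. To remove
them, add a variable for each gate to the innermost block. Then add the
definitions of the gates as a conjunct if that block is existential, and as
a premise if it is universal.

For a propositional formula $\chi(b,\zeta)$ with $b\in\{0,1\}^l$ and
$\zeta\in\{0,1\}^s$, put
\[
B_\chi=\{b\in\{0,1\}^l\mid \chi(b,\zeta)\text{ is false for all }\zeta\}.
\]

\begin{lemma}\label{sep}
Given a matrix $\Phi(u)$ with queries, one can compute in polynomial time a
formula $\chi$ and an integer polynomial $g$ of degree at most $4$ such that
\[
\Phi(u)\iff\exists b\in B_\chi\ \exists w\in\R^m.\ g(u,w,b)=0 .
\]
If $\Phi$ has no queries, then $b$ and $\chi$ can be omitted.
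\end{lemma}
\begin{proof}
Let $b$ list a claimed truth value for each inequality and each query, and a
candidate witness for each query. We require that the claims make $\Phi$ true.
On the claimed values of the inequalities, we also require that each query
claimed true accepts its witness, and that each query claimed false has no
witness. This is a coNP condition on $b$, so by the Cook--Levin theorem it has
the form $b\in B_\chi$.

It remains to say that the claims about the inequalities are correct. This is
an ordinary quantifier-free formula in $(u,b)$. The Tseitin transformation
\cite[Lemma 1.6]{SS24} turns any such formula into an equivalent formula
$\exists w.\ g=0$ with $\deg g\le4$.
\end{proof}

We write $l=0$ for the case without queries, where $B_\chi$ consists of the
empty string. Otherwise we assume $l,s\ge1$. Apply Lemma~\ref{sep} to the
matrix if $j=1$, and to its negation if $j=2$, and quantify $\zeta$ in a new
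innermost block. This gives the second inclusion in
\begin{equation}\label{incl}
\SR j\cup\Sigma^p_{j+1}\ \subseteq\ \SR j^{\NP}\ \subseteq\ \SR{j+1}
\ \subseteq\ \mathrm{PSPACE}\qquad(j=1,2).
\end{equation}
For the first inclusion, encode bits as signs of real variables and express
the last block of a quantified Boolean formula by a query or a negated query.

\section{Stationary-NCRSP}\label{stat}

We begin with the upper bound. We then prepare normal forms for real sentences
and gadgets that evaluate polynomials, and use them to match the upper bound
with two environment players.

\subsection{The Upper Bound}

Fix stationary strategies for all players except $i$, and let $\alpha_{vw}$ be
the resulting transition probabilities at the vertices $v\notin V_i$. We obtain
a Markov decision process (MDP) $\M_i$, from which we delete the edges of
probability zero. An \emph{end component} of $\M_i$ is a nonempty set $E$ that
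induces a strongly connected subgraph, in which every vertex has a successor
in $E$ and every vertex outside $V_i$ has all its successors in $E$.

\begin{proposition}[{\cite{dA97}, \cite[Sect.~10.6]{BK08}}]\label{std}
In a finite MDP, $\Inf(\pi)$ is almost surely an end component under every
strategy. The maximal end components within a given vertex set are computable
in polynomial time. For every target set, one positional strategy maximizes the
probability of reaching it from all vertices simultaneously.
\end{proposition}

Let $\gamma:2^V\to[0,\infty)$, and pay $\gamma(\Inf(\pi))$ for a play $\pi$.
Call $r\in\R^V$ a \emph{bound} for $\gamma$ if
\begin{equation}\label{super}
r\ge0,\qquad r_v\ge r_w\quad(v\in V_i,\ w\in\Next(v)),\qquad
r_v\ge\sum_w\alpha_{vw}r_w\quad(v\notin V_i),
\end{equation}
and $r_v\ge\gamma(E)$ whenever $v$ lies in an end component $E$. The next lemma
is known for $0/1$-valued $\gamma$ \cite{CAH04,UW11}. We include a proof because
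Sect.~\ref{secone} needs real values.

\begin{lemma}\label{mdp}
(a) Every bound $r$ is constant on each end component, and no strategy has
expected payoff greater than $r_v$ from $v$.

(b) There is a uniform strategy whose vector of expected payoffs is a bound.
In particular, it is optimal from every vertex.
\end{lemma}
\begin{proof}
(a) If $v$ minimizes $r$ on an end component $E$, then by \eqref{super} so do
its successors in $E$. Hence $r$ is constant on $E$. Under any strategy,
$r_{\pi(t)}$ is a nonnegative supermartingale. By Proposition~\ref{std}, almost
surely $r_{\pi(t)}\ge\gamma(\Inf(\pi))$ for all large $t$. Fatou's lemma gives
the claim.

(b) Consider a stopping problem. At a vertex $v$ that lies in an end component,
the player may stop and collect the largest $\gamma(E)$ over the end components
$E\ni v$. She gets $0$ if she never stops. After scaling, this is a reachability
problem, so a positional strategy $\rho$ is optimal from every vertex. Its value
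vector $r$ is a bound. For each $v$ where $\rho$ stops, choose an end component
$E_v\ni v$ with $\gamma(E_v)=r_v$. Let $W$ be the union of the $E_v$, and let
$\mathcal E$ be a maximal pairwise disjoint subfamily.

Call an edge \emph{internal} if both its ends lie in one $E_v$. By (a), internal
edges preserve $r$. Each $E_v$ meets a member of $\mathcal E$, so every vertex of
$W$ has an internal path to $\bigcup\mathcal E$. Define $\tau$ as follows. On
$E\in\mathcal E$ it moves uniformly within $E$. Elsewhere in $W$ it takes the
first edge of a shortest internal path to $\bigcup\mathcal E$. Outside $W$ it
follows $\rho$.

From $w\in W$, the play under $\tau$ uses only internal edges, and almost surely
$\Inf(\pi)\in\mathcal E$. Hence $\tau$ earns $r_w$, as $\rho$ does. The two
strategies agree until $W$ is reached, and $\rho$ earns $0$ if it is never
reached. So $\tau$ earns at least $r$, and exactly $r$ by (a).
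\end{proof}

The encoding below follows \cite[Theorem 4.5]{UW11} and \cite{KTS24b}. Instead
of enumerating the supports of strategies, we read the support off the real
variables by queries.

\begin{theorem}\label{upper}
Stationary-Muller-NCRSP is in $\SR2^{\NP}$, and hence in PSPACE.
Stationary-Parity-NCRSP is in $\SR2$.
\end{theorem}
\begin{proof}
Introduce a variable $\alpha_{vw}$ for every edge that leaves a player's vertex.
At nature's vertices, $\alpha_{vw}$ denotes the given constant. Let $\alpha^0$
and $\alpha^{-0}$ be the variables of the system and of the environment. Let
$\psi^{sys}(\alpha^0)$ and $\psi^{env}(\alpha^{-0})$ say that they form
probability distributions. The following predicates depend only on the truth
values of the inequalities $\alpha_{vw}>0$.
\begin{itemize}
\item $\Bot_\phi(v)$: the vertex $v$ lies in a bottom strongly connected
component (BSCC) of the Markov chain $\alpha$, and this BSCC satisfies $\phi$.
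\item $\EC_{i,\phi}(v)$: the vertex $v$ lies in an end component of $\M_i$ that
satisfies $\phi$.
\end{itemize}
The first is in P. The second is in NP, since the component can be guessed.

The second is also in P if $\phi$ is a conjunction of at most two parity
conditions, possibly negated. For each pair of least priorities allowed by
$\phi$, discard the vertices with a smaller priority in either condition and
compute the maximal end components within the remaining set. Keep those in
which both chosen priorities occur. Then $\EC_{i,\phi}(v)$ holds if and only if
$v$ lies in a component kept for some pair.

Write these predicates as queries. Let $\psi^{sup}_i(\alpha,r)$ be the
conjunction \eqref{super}, and put
\begin{align*}
\psi^{pay}_i(\alpha,z)&:=\bigwedge_{v}\Bigl(z_v=\sum_w\alpha_{vw}z_w\ \wedge\
 (\Bot_{\phi_i}(v)\Rightarrow z_v=1)\ \wedge\
 (\Bot_{\neg\phi_i}(v)\Rightarrow z_v=0)\Bigr),\\
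\psi^{br}_i(\alpha,z,r)&:=\psi^{sup}_i(\alpha,r)\ \wedge\
 \bigwedge_v(\EC_{i,\phi_i}(v)\Rightarrow r_v\ge1)\ \wedge\ r_{v_0}\le z_{v_0}.
\end{align*}
A finite Markov chain almost surely enters a BSCC and visits all its vertices
infinitely often. So the unique solution of $\psi^{pay}_i$ is $z_v=\Pay_i^v$.
For this $z$, Lemma~\ref{mdp} shows that some $r$ satisfies $\psi^{br}_i$ if and
only if player $i$ plays a best response. A solution of the instance therefore
exists if and only if
\begin{equation}\label{sentence}
\exists\alpha^0\ \forall\alpha^{-0},\bar z,\bar r.\quad
\psi^{sys}\wedge\Bigl(\psi^{env}\wedge\bigwedge_{i=0}^k\psi^{pay}_i(\alpha,z^i)
\wedge\bigwedge_{i=1}^k\psi^{br}_i(\alpha,z^i,r^i)\ \Rightarrow\
z^0_{v_0}\ge\mu\Bigr).
\end{equation}
This sentence is computable in polynomial time. For parity objectives all its
queries are deterministic.
\end{proof}

\subsection{Normal Forms}

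Our games represent a bit by two probabilities. For
$\beta=(\beta_j^a)_{1\le j\le l,\,a\in\{0,1\}}\in[0,1]^{2l}$, put
\[
\Cl(\beta)=\{b\in\{0,1\}^l\mid\beta_j^{b_j}=1\text{ for all }j\}.
\]
Call $\beta$ \emph{admissible} if $\emptyset\ne\Cl(\beta)\subseteq B_\chi$.
For $l=0$, the empty tuple is admissible. We use two known results.

\begin{proposition}[{Solern\'o \cite{Sol91}; see \cite[Theorem 2.2]{SS24}}]\label{loj}
There is a positive integer $c$ with the following property. Let $G,G'$ be
real polynomials of degree at most $4$ in $m$ variables, such that every zero of
$G$ in $[0,1]^m$ is a zero of $G'$. Then there is $\nu>0$ such that
$|G|\ge\nu|G'|^{L}$ on $[0,1]^m$, where $L=4^{m^c}$.
\end{proposition}

\begin{proposition}[{\cite[Theorem 5.1]{OW14}}]\label{pos}
It is $\ER$-hard to decide whether an integer polynomial of degree at most $4$
takes a positive value on $[0,1]^m$.
\end{proposition}

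The idea of combining Proposition~\ref{loj} with repeated squaring is due to
Schaefer and \v{S}tefankovi\v{c} \cite{SS24}. We need a version that
accommodates queries.

\begin{lemma}\label{nf}
Consider the following sentences, given by $\chi$ and an integer polynomial $f$
whose degree is bounded by an absolute constant. In \eqref{Nb}, $y_0$ is a
designated coordinate of $y$.
\begin{align}
&\exists x\in(0,1]^n\ \forall y\in[0,1]^m\ \forall\text{ admissible }\beta.\quad
 f(x,y,\beta)\ge0,\label{Na}\\
&\exists x\in(0,1]^n\ \forall y\in[0,1]^m\ \forall\text{ admissible }\beta.\quad
 f(x,y,\beta)>0\ \vee\ y_0=0,\label{Nb}\\
&\exists y\in[0,1]^m\ \exists\text{ admissible }\beta.\quad f(y,\beta)>0.\label{Nc}
\end{align}
Deciding \eqref{Na} and deciding \eqref{Nb} are $\SR2^{\NP}$-hard, and
$\SR2$-hard for $l=0$. Deciding \eqref{Nc} is $\ER^{\NP}$-hard, and $\ER$-hard
for $l=0$.
\end{lemma}
\begin{proof}
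We first prove the statements with ``$b\in B_\chi$'' in place of
``admissible $\beta$''.

\emph{Form \eqref{Nb}.} Given a sentence $\exists X\,\forall Y.\ \Phi$, apply
Lemma~\ref{sep} to $\neg\Phi$ and merge the new real variables into $Y$. The
sentence becomes $\exists X\,\forall b\in B_\chi\,\forall Y.\ g(X,Y,b)\ne0$.
Substitute $X_j=(x_j'-x_j'')/x_0$ and $Y_j=(y_j'-y_j'')/y_0$, and multiply by
$x_0^4y_0^4$. The result is an integer polynomial $G(x,y,b)$ of degree at most
$12$, and of degree at most $4$ in $y$. Every real $X$ arises from some
$x\in(0,1]^n$, and every real $Y$ from some $y\in[0,1]^m$ with $y_0>0$. So the
sentence says that some $x\in(0,1]^n$ satisfies
\begin{equation}\label{zeros}
\forall b\in B_\chi\ \forall y\in[0,1]^m.\quad G(x,y,b)=0\Rightarrow y_0=0 .
\end{equation}
This is \eqref{Nb} with $f=G^2$.

\emph{Form \eqref{Na}.} Let $d=2m^c$ and $t_0=y_0$. Add an existential variable
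$\xi\in(0,1]$ and universal variables $t_1,\dots,t_d\in[0,1]$. With
$e_j=t_j-t_{j-1}^2$, put
\[
f=G^2+\sum_{j=1}^de_j^2-\xi\,t_d^2 .
\]
Suppose that, for given $x$ and $\xi$, we have $f\ge0$ for all $y$, $t$ and
$b\in B_\chi$. At a zero of $G$, the choice $t_j=y_0^{2^j}$ gives
$\xi t_d^2\le0$, so $y_0=0$. Thus \eqref{zeros} holds.

Conversely, let $x$ satisfy \eqref{zeros}. Since $B_\chi$ is finite,
Proposition~\ref{loj} gives $\nu\in(0,1]$ with $|G|\ge\nu y_0^{2^d}$ for all
$b\in B_\chi$ and $y\in[0,1]^m$. Squaring is $2$-Lipschitz on $[0,1]$, so
$|t_j-y_0^{2^j}|\le|e_j|+2|t_{j-1}-y_0^{2^{j-1}}|$. Hence
$t_d\le y_0^{2^d}+\sum_j2^{d-j}|e_j|$. By the Cauchy--Schwarz inequality,
\[
t_d^2\le4^d\Bigl(y_0^{2^{d+1}}+\sum_je_j^2\Bigr)
\le4^d\nu^{-2}\Bigl(G^2+\sum_je_j^2\Bigr).
\]
So $\xi=\nu^24^{-d}$ makes $f\ge0$ throughout.

\emph{Form \eqref{Nc}.} For $l=0$ this is Proposition~\ref{pos}. In general,
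Lemma~\ref{sep} gives a sentence $\exists b\in B_\chi\,\exists Y.\ g(Y,b)=0$.
For each $b$, Proposition~\ref{pos} turns $\exists Y.\ g(Y,b)=0$ into an
equivalent sentence $\exists y\in[0,1]^m.\ f_b(y)>0$. The running time of this
reduction gives polynomial bounds, independent of $b$, on $m$ and on the lengths
of the coefficients. Append to $b$ the binary digits of the positive and
negative parts of the coefficient in $f_b$ of each monomial of degree at most
$4$. These digits can be checked in polynomial time, so the extended strings
again form a set $B_{\chi'}$. Now $f_b(y)$ is a single polynomial of degree at
most $5$ in $y$ and the digits.

\emph{From $b$ to $\beta$.} Let $f(u,b)$ be one of the polynomials obtained.
Compute from its coefficients an integer $\Lambda$ that bounds the absolute
values of its partial derivatives on the unit cube, and put
\[
f^{\pm}(u,\beta)=f(u,\beta_1^1,\dots,\beta_l^1)\pm\Lambda\sum_j\beta_j^0\beta_j^1 .
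\]
For $b\in B_\chi$, the tuple $\beta^1_j=b_j$, $\beta^0_j=1-b_j$ is admissible
and has $f^\pm(u,\beta)=f(u,b)$. Conversely, let $\beta$ be admissible. Put
$b_j=1$ if $\beta_j^1=1$, and $b_j=0$ otherwise. In the latter case
$\beta_j^0=1$. Thus $b\in\Cl(\beta)\subseteq B_\chi$ and
$|b_j-\beta_j^1|\le\beta_j^0\beta_j^1$, which gives
$f^-(u,\beta)\le f(u,b)\le f^+(u,\beta)$ on the unit cube. So we may use $f^+$
in \eqref{Na} and \eqref{Nb}, and $f^-$ in \eqref{Nc}.
\end{proof}

\subsection{Evaluating a Polynomial in a Game}\label{gadgets}

Each occurrence of a variable in $f$ gets its own vertex, as in
\cite{HS20,SP26}. Following \cite{HS20}, we keep the copies consistent by giving
a player the option to leave. In \cite{HS20}, the factors of a product are
watched by different players. Here a single player watches all factors, because
her payoff is reset to a constant after each multiplication.

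We use four terminals, one for each combination of winning and losing for
players $0$ and $1$. There are three kinds of building blocks.
\begin{itemize}
\item The \emph{constant} $[a,a']$ is a nature vertex leading to the terminals,
from which players $0$ and $1$ win with probabilities $a$ and $a'$.
\item $pA+(1-p)A'$ is a new nature vertex that moves to $A$ with probability $p$
and to $A'$ otherwise.
\item The \emph{switch} $\sw(A,A')$ is a new vertex with successors $A$ and
$A'$, owned by a player other than $1$. Its \emph{setting} is the probability
with which its owner moves to $A$.
\end{itemize}
Given a stationary profile, we write
\[
S(v)=\Pay_0^v-\hf,\qquad C(v)=\Pay_1^v .
\]

\paragraph{Chains.}
Write $f$ as a nonempty sum of terms $c\,u_1\cdots u_e$, where $c\ne0$ is an
integer and $u_1,\dots,u_e$ are variables, not necessarily distinct. Terms may
cancel each other. Assume that each variable $u$ has a vertex $P_u$, to be
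specified later. For each term and \emph{each} sign $\eta\in\{1,-1\}$, build
\begin{gather*}
H_0=[\tfrac{1+\eta}2,\hf],\qquad U_j=\sw(H_{j-1},[\hf,0]),\\
W_j=\sw([\hf,1],[\hf,0]),\qquad H_j=\hf U_j+\hf W_j\qquad(1\le j\le e).
\end{gather*}
The \emph{pairs} of this chain are $(U_j,P_{u_j})$ and $(H_j,[\hf,\hf])$ for
$1\le j\le e$. Let $K$ be the total number of pairs, and let $D$ be the sum of
$2^e|c|$ over all terms. For each term, a nature vertex $O$ moves with
probability $2^e|c|/D$ to the vertex $H_e$ of the chain whose sign is that of $c$.

\begin{lemma}\label{eval}
Suppose that every variable $u$ has a value in $[0,1]$, also written $u$, such
that $S(P_u)=0$ and $C(P_u)=u/2$.

(a) If $|C(A)-C(A')|\le\delta$ for all pairs $(A,A')$, then
\[
\Bigl|S(O)-\frac f{2D}\Bigr|\le\delta\qquad\text{and}\qquad
\Bigl|\sum_{(A,A')}\bigl(S(A)+S(A')\bigr)\Bigr|\le2K\delta .
\]

(b) The \emph{faithful} settings, $u_j$ at $U_j$ and $1-u_j/2$ at $W_j$, give
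$C(A)=C(A')$ for all pairs.
\end{lemma}
\begin{proof}
(a) Let $p_j$ be the setting of $U_j$. We have $C(U_j)=p_jC(H_{j-1})$ and
$|C(H_{j-1})-\hf|\le\delta$, so $|p_j-u_j|\le4\delta$. Hence
$|p_1\cdots p_j-u_1\cdots u_j|\le4j\delta$. By induction,
\[
S(U_j)=\eta\,2^{-j}p_1\cdots p_j,\qquad S(H_j)=\eta\,2^{-j-1}p_1\cdots p_j .
\]
Since $4j\,2^{-j}\le2$, replacing every $p_j$ by $u_j$ changes these numbers by
at most $2\delta$ and $\delta$, respectively. After the replacement, $S(O)$
equals $f/(2D)$, and the contributions of the two chains of each term to the sum
cancel. The second vertex of every pair has $S=0$.

(b) By induction, $C(U_j)=u_j/2$ and $C(H_j)=\hf$.
\end{proof}

\paragraph{The hub.}
If $l>0$, the arena also has a vertex $h$ of player $1$. Among its successors
are nature vertices $Z_1,\dots,Z_s$, which return to $h$, and switches $L_j^a$
for $1\le j\le l$ and $a\in\{0,1\}$. The first successor of $L_j^a$ is $h$ and
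the second is a constant. The setting of $L_j^a$ is $\beta_j^a$. Any further
successor of $h$ is a constant. Define Muller formulas
\[
\theta=\bigwedge_j(L_j^0\oplus L_j^1),\qquad
\hat\chi=\chi(L_1^1,\dots,L_l^1,Z_1,\dots,Z_s),
\]
where $\oplus$ is exclusive or. Apart from the terminals, the end components of
$\M_1$ are the sets $\{h\}\cup X$, where $X$ is a nonempty set of vertices $Z_j$
and of switches $L_j^a$ with setting $1$. Therefore:
\begin{quote}
(H) Some end component satisfies $\theta$ if and only if
$\Cl(\beta)\ne\emptyset$. Some end component satisfies $\theta\wedge\hat\chi$ if
and only if $\Cl(\beta)\not\subseteq B_\chi$.
\end{quote}
The objective of each of the players $0$ and $1$ is the disjunction of her two
winning terminals and a \emph{hub condition}, specified later. If $l=0$, there
is no hub, the arena is acyclic and the objectives are TR.

\paragraph{Tests.}
A \emph{test} $(\mathcal X;A')$, where $\mathcal X$ is a set of one or two
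vertices, is a vertex of player $1$ with the successors
\[
\eps A+(1-\eps)[\hf,0]\quad(A\in\mathcal X)\qquad\text{and}\qquad
\eps A'+(1-\eps)[a,0].
\]
She \emph{accepts} by choosing a successor of the first kind, and \emph{objects}
by choosing the last one. The \emph{target} of her choice is $A$ or $A'$,
respectively. In a \emph{reward} test $a=1$, and in a \emph{penalty} test $a=0$.

The initial vertex belongs to nature. It moves uniformly to $N$ vertices: all
the tests, the vertex $\eps O+(1-\eps)[\hf,0]$ and, if $l>0$, a vertex $h^*$,
which will be $h$ or $\hf h+\hf[0,0]$. Put $\eps=1/(N+2)$. Let $q^+$ and $q^-$
be the sums of the objection probabilities over the reward tests and over the
penalty tests. Then
\begin{equation}\label{total}
N\,S(v_0)=\eps R+\frac{1-\eps}2(q^+-q^-)+S(h^*),\qquad
|\eps R|\le\frac{\eps N}2<\frac{1-\eps}2 .
\end{equation}
Here $R$ is $S(O)$ plus the sum, over the tests, of the expected $S$-value of the
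chosen target. For $l=0$ we read $S(h^*)$ as $0$ and ignore all conditions on $h$.

Player $1$ owns only $h$ and the tests, and tests are entered only from $v_0$.
By Lemma~\ref{mdp}(b), her strategy is a best response if and only if it is
optimal from every successor of $v_0$. If it is optimal from $h$, it is optimal
from every target. This gives:
\begin{quote}
(BR) A stationary strategy of player $1$ is a best response if and only if it is
optimal from $h$ and, at every test, chooses only targets of maximal $C$-value.
\end{quote}

\subsection{The Lower Bound}

We can now prove our main result.

\begin{theorem}\label{main}
Let the number $k$ of environment players be part of the input, or any fixed
number $k\ge2$. Then Stationary-Muller-NCRSP is $\SR2^{\NP}$-complete, and
Stationary-Parity-NCRSP and Stationary-TR-NCRSP are $\SR2$-complete. Hardness
holds for $\mu=1/2$, and for TR objectives it holds on acyclic arenas.
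\end{theorem}
\begin{proof}
Membership is Theorem~\ref{upper}. Players without vertices can be added freely,
so it suffices to reduce \eqref{Na} to the case $k=2$, $\mu=\hf$. We complete the
game of Sect.~\ref{gadgets} as follows.

For each coordinate $u$ of $x$ or $y$, let $P_u=\sw([\hf,\hf],[\hf,0])$, and let
the value of $u$ be its setting. The system owns the switches $P_{x_j}$. Player
$2$ owns all other switches and never wins, so each of her strategies is a best
response. If $l>0$, give $h$ the additional successor $[\hf,\hf]$, called the
\emph{exit}. Put $h^*=h$ and $P_{\beta_j^a}=L_j^a=\sw(h,[\hf,0])$. The hub
condition is $h$ for the system and $\theta\wedge\hat\chi$ for player $1$. The
tests are:
\begin{itemize}
\item reward tests $(\{A\};A')$ and $(\{A'\};A)$ for each pair $(A,A')$;
\item a reward test $(\{L_j^0,L_j^1\};[\hf,\hf])$ for each $j\le l$;
\item a penalty test $(\{P_{x_j}\};[\hf,0])$ for each coordinate $x_j$ of $x$.
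\end{itemize}
The game is computable in polynomial time.

We first analyze the hub using (H). If $\Cl(\beta)\not\subseteq B_\chi$, player
$1$ can win almost surely from $h$. Leaving the hub pays her at most $\hf$, so
every optimal strategy stays forever, and $S(h)=\hf$. If
$\Cl(\beta)\subseteq B_\chi$, staying forever almost surely pays her $0$, and so
does leaving through a switch. The optimal strategies are then those that almost
surely take the exit. They give $S(h)=0$ and $C(h)=\hf$, so the hypothesis of
Lemma~\ref{eval} holds.

\medskip\noindent\emph{Claim 1. In a stationary 0NE with $x\in(0,1]^n$, we have
$q^-=0$. Moreover, either $S(v_0)>0$, or $\beta$ is admissible and
$N\,S(v_0)\ge\eps f(x,y,\beta)/(2D)$.}

\smallskip
Since $C(P_{x_j})=x_j/2>0$, (BR) gives $q^-=0$. If
$\Cl(\beta)\not\subseteq B_\chi$, then $S(h)=\hf$, and \eqref{total} gives
$S(v_0)>0$. So assume $\Cl(\beta)\subseteq B_\chi$. If player $1$ objects with
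probability $1$ at some reward test, then again $S(v_0)>0$ by \eqref{total}.

Otherwise (BR) yields $C(A)=C(A')$ for all pairs and
$\max(\beta_j^0,\beta_j^1)=1$ for all $j$. So $\beta$ is admissible. At a reward
test, objecting has $S$-value at least $(1-\eps)/2-\eps/2\ge\eps/2$, which is at
least the $S$-value of accepting. Thus $S(v_0)$ is at least what it would be if
player $1$ accepted everywhere. The vertices $L_j^a$ and $P_{x_j}$ have $S=0$,
so Lemma~\ref{eval}(a) with $\delta=0$ gives
\[
N\,S(v_0)\ \ge\ \eps\Bigl(S(O)+\sum_{(A,A')}\bigl(S(A)+S(A')\bigr)\Bigr)
=\frac{\eps f(x,y,\beta)}{2D}.
\]

\noindent\emph{Claim 2. For all $x\in[0,1]^n$, $y\in[0,1]^m$ and admissible
$\beta$, there is a stationary 0NE with these settings in which player $1$ accepts
everywhere and $N\,S(v_0)=\eps f(x,y,\beta)/(2D)$. If some $x_j=0$, there is also
one with $q^-=1$ and $S(v_0)<0$.}

\smallskip
Let player $2$ use the faithful settings. Let player $1$ take the exit at $h$
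and accept everywhere, choosing a switch with setting $1$ at the tests of the
second kind. By Lemma~\ref{eval} and (BR), this is a 0NE with the stated payoff.
If $x_j=0$, she may instead object at the penalty test of $x_j$. Then $q^-=1$,
$q^+=0$ and $S(h)=0$, so $S(v_0)<0$ by \eqref{total}.

\medskip
If \eqref{Na} is true, the system plays a witness $x$. By Claim 1 this is a
solution. If \eqref{Na} is false, then an admissible $\beta$ exists. Let
$x\in[0,1]^n$ be any stationary strategy of the system. If some $x_j=0$, the
second part of Claim 2 shows that $x$ is not a solution. Otherwise there are $y$
and an admissible $\beta$ with $f(x,y,\beta)<0$, and the first part shows the
same. Lemma~\ref{nf} completes the proof.
\end{proof}

\section{NCRSP in Other Settings}\label{others}

This section treats three restrictions: a single environment player, the
threshold $1$, and positional environment players.

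\subsection{One Environment Player}\label{secone}

For $k=1$, the 0NE are the best responses of player $1$. A Lagrange multiplier
then replaces the universal quantifier. The lower bound needs a new step, because
the system must make the copies itself and ties are broken against it.

\begin{theorem}\label{one}
For $k=1$, Stationary-Muller-NCRSP is $\ER^{\NP}$-complete, and
Stationary-Parity-NCRSP and Stationary-TR-NCRSP are $\ER$-complete. Hardness holds
for $\mu=1/2$, and for TR objectives it holds on acyclic arenas.
\end{theorem}
\begin{proof}
\emph{Membership.} For $\lambda\ge0$, put
$\gamma_\lambda(E)=\lambda\cdot\mathbf 1[E\models\phi_1]+\mathbf 1[E\not\models\phi_0]$.
Its expectation is $\lambda\Pay_1+1-\Pay_0$. Fix $\sigma_0$, and let $m^*$ be the
optimal payoff of player $1$. We claim that $\sigma_0$ is a solution if and only if
there are $\lambda\ge0$, a stationary $\sigma_1$ and a bound $r$ for
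$\gamma_\lambda$ in $\M_1$ such that
\begin{equation}\label{lag}
r_{v_0}\le\lambda\Pay_1(\sigma_0,\sigma_1)+1-\mu .
\end{equation}
Given such data and a best response $\tau$, Lemma~\ref{mdp}(a) gives
\[
\lambda m^*+1-\Pay_0(\sigma_0,\tau)\le r_{v_0}\le\lambda m^*+1-\mu ,
\]
so $\Pay_0(\sigma_0,\tau)\ge\mu$.

Conversely, let $\sigma_0$ be a solution. There are finitely many uniform
strategies, so we can choose $\lambda$ with
$\lambda(m^*-\Pay_1(\sigma_0,\tau))>1$ for every uniform $\tau$ that is not a best
response. Under $\gamma_\lambda$, such a $\tau$ earns less than $\lambda m^*$,
whereas a best response earns at least $\lambda m^*$. Hence the uniform strategy
$\sigma_1$ that Lemma~\ref{mdp}(b) provides for $\gamma_\lambda$ is a best
response. So $\Pay_0(\sigma_0,\sigma_1)\ge\mu$, and its payoff vector $r$ is a
bound satisfying \eqref{lag}.

The claim translates into an existential sentence. We use $\psi^{sys}$,
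$\psi^{env}$ and $\psi^{pay}_1$ for the profile and its payoff. That $r$ is a bound
is expressed by $\psi^{sup}_1$ together with, for all $v$,
\[
\EC_{1,\phi_1}(v)\Rightarrow r_v\ge\lambda,\qquad
\EC_{1,\neg\phi_0}(v)\Rightarrow r_v\ge1,\qquad
\EC_{1,\phi_1\wedge\neg\phi_0}(v)\Rightarrow r_v\ge\lambda+1 .
\]
For parity objectives these queries are deterministic.

\emph{Hardness.} We reduce \eqref{Nc} to the case $\mu=\hf$. Add a variable $\xi$
and build the chains of Sect.~\ref{gadgets} for the polynomial $f-\xi$. The system
owns all switches. For $u=\xi$ and for each coordinate $u$ of $y$, let
$P_u=\sw([\hf,\hf],[\hf,0])$. If $l>0$, the hub has no exit, and
\[
L_j^a=\sw(h,[1,0]),\qquad P_{\beta_j^a}=\hf L_j^a+\hf[0,0],\qquad
h^*=\hf h+\hf[0,0].
\]
The hub condition is $\theta\wedge\neg\hat\chi$ for the system and $\theta$ for
player $1$. Put $\kappa=1/(4D(1+2K))$. For each pair, taken in both orders
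$(A,A')$, add the penalty test
\[
\bigl(\{(1-\kappa)A+\kappa P_\xi\};\ (1-\kappa)A'+\kappa[\hf,0]\bigr).
\]
There are no other tests. Accepting is strictly better for player $1$ at all tests
if and only if
\begin{equation}\label{tol}
|C(A)-C(A')|<\frac{\kappa\xi}{2(1-\kappa)}\qquad\text{for all pairs }(A,A').
\end{equation}

We again analyze the hub using (H). Suppose that $\beta$ is admissible. Under every
strategy that is optimal from $h$, the play from $h$ almost surely satisfies
$\theta$, and hence $\theta\wedge\neg\hat\chi$. Both players win from $h$, so
$S(h^*)=0$ and the hypothesis of Lemma~\ref{eval} holds. Suppose that $\beta$ is
not admissible. Then some stationary strategy is optimal from $h$ and has
$\Pay_0^h=0$. If $\Cl(\beta)=\emptyset$, player $1$ cannot win from $h$, and she
cycles between $h$ and $Z_1$. Otherwise she plays uniformly in an end component
satisfying $\theta\wedge\hat\chi$.

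Let $f(y,\beta)>0$ with $\beta$ admissible. The system uses $y$, $\beta$,
$\xi=\min(1,f(y,\beta))$ and the faithful settings. Under every best response
\eqref{tol} holds, so player $1$ accepts everywhere. By Lemma~\ref{eval},
$N\,S(v_0)=\eps(f-\xi)/(2D)\ge0$. This is a solution.

Conversely, take a solution. If $\beta$ were not admissible, some best response
would have $S(h^*)=-\hf$, and \eqref{total} would give $S(v_0)<0$. So $\beta$ is
admissible. If \eqref{tol} failed, some best response would have $q^-\ge1$, with
the same consequence. So \eqref{tol} holds. The term $-\xi$ contributes a pair,
and hence $\xi>0$. Under a best response player $1$ accepts everywhere.
Lemma~\ref{eval}(a) with $\delta=\kappa\xi$ now gives
\[
0\le\frac{N\,S(v_0)}\eps=S(O)+(1-\kappa)\sum_{(A,A')}\bigl(S(A)+S(A')\bigr)
\le\frac{f-\xi}{2D}+(1+2K)\kappa\xi=\frac{f-\xi/2}{2D}.
\]
Thus $f(y,\beta)>0$.
\end{proof}

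\subsection{Almost-Sure NCRSP}

We now fix $\mu=1$. A third environment player can take over the comparison with
the threshold.

\begin{theorem}\label{asthree}
For $\mu=1$ and every fixed $k\ge3$, Stationary-Muller-NCRSP is
$\SR2^{\NP}$-complete, and Stationary-Parity-NCRSP and Stationary-TR-NCRSP are
$\SR2$-complete.
\end{theorem}
\begin{proof}
By Theorem~\ref{upper} and Lemma~\ref{nf}, it suffices to reduce \eqref{Nb} to the
case $k=3$. Build the game of Theorem~\ref{main} for $f$, including the terms $y_0$
and $-y_0$ so that $P_{y_0}$ occurs in a pair. Add a \emph{marked} copy of the four
terminals, which the old objectives treat like the originals. The first successor
of $P_{y_0}$ and the constants $[0,0]$ of the penalty tests lead to the marked
terminals. All other constants lead to the originals.

Give player $3$ the complement of the system's old objective. She owns a new initial
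vertex, where she either \emph{enters} the old initial vertex $v_0$ or moves to
$[\hf,0]$. The system's new objective is to avoid the marked terminals. If $l=0$,
the arena is acyclic, so all objectives are TR. We keep the notation $S$ for the
old objective. Entering pays player $3$ the amount $\hf-S(v_0)$, and not entering
pays her $\hf$.

Let $x$ be a witness for \eqref{Nb}, and consider a stationary 0NE in which the
system plays $x$. If player $3$ never enters, the system wins. Otherwise
$S(v_0)\le0$, and the profile induces a 0NE of the old game. By Claim 1, $q^-=0$,
$\beta$ is admissible and $f(x,y,\beta)\le0$. Hence $y_0=0$, and almost surely no
marked terminal is reached.

Now let \eqref{Nb} be false, so that an admissible $\beta$ exists, and let
$x\in[0,1]^n$. If some $x_j=0$, take the second equilibrium of Claim 2. Otherwise
take the first one, for $y$ and an admissible $\beta$ with $f\le0$ and $y_0>0$. In
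both cases $S(v_0)\le0$, so we obtain a 0NE by letting player $3$ enter. It reaches
a marked terminal with positive probability, through the objection in the first
case and through $P_{y_0}$ in the second.
\end{proof}

With a single environment player, the almost-sure problem needs only linear
arithmetic.

\begin{theorem}\label{asone}
For $\mu=1$ and $k=1$, Stationary-Muller-NCRSP is $\Sigma_2^p$-complete, and
Stationary-Parity-NCRSP and Stationary-TR-NCRSP are NP-complete.
\end{theorem}
\begin{proof}
\emph{Membership.} Fix $\sigma_0$. Let $\tau^*$ be a uniform strategy of player $1$
that is optimal from every vertex, and let $r$ be its payoff vector. Call an edge
$(v,w)$ of $\M_1$ \emph{safe} if $v\notin V_1$ or $r_w=r_v$. We claim that
$\sigma_0$ is not a solution if and only if a safe path leads from $v_0$ to an end
component $E$ such that $E\not\models\phi_0$ and $r=\mathbf 1[E\models\phi_1]$ on $E$.

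A stationary best response is optimal from every vertex that it reaches with positive
probability, so it uses only safe edges at these vertices. If it gives $\Pay_0<1$, it
reaches a BSCC that violates $\phi_0$. This BSCC is the required $E$.

Conversely, take a simple safe path that ends at its first vertex in $E$. Let $\tau$
move uniformly within $E$ on $E$. At the other vertices of the path it mixes $\tau^*$
and the path edge with equal weights, and elsewhere it follows $\tau^*$. In the
resulting chain, $r_v=\sum_w\alpha_{vw}r_w$ for all $v$. Every BSCC other than $E$
avoids $E$ and the path, so it is a BSCC under $\tau^*$. Hence $r$ satisfies
$\psi^{pay}_1$ for $\tau$. So $\tau$ is a best response, and it reaches $E$ with
positive probability. This proves the claim.

The algorithm guesses the support of $\sigma_0$, the strategy $\tau^*$, and the
ordering, with ties, of the numbers $0$, $1$ and $r_v$ $(v\in V)$. Since $r$ is
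constant on end components, the condition of the claim can be decided from these data
using $\EC_{1,\phi_1\wedge\neg\phi_0}$ and $\EC_{1,\neg\phi_1\wedge\neg\phi_0}$.

It remains to check that the guess is realized. By Lemma~\ref{mdp}, we need $\sigma_0$
with the guessed support and $r$ with the guessed ordering, such that $r$ is a bound for
the objective $\phi_1$ and satisfies $\psi^{pay}_1$ for $(\sigma_0,\tau^*)$. The
probabilities of $\sigma_0$ matter only through the equations
$r_v=\sum_w\alpha_{vw}r_w$ for $v\in V_0$. Such an equation is satisfied by some
distribution with the given support if and only if $r_v$ equals all the $r_w$ on the
support or lies strictly between their minimum and maximum. This can be read off the
ordering. The other conditions form a rational system of linear equations and strict or
weak inequalities in $r$, which is decidable in polynomial time. So the problem is in NP
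with an oracle for the predicates $\EC$, which gives both upper bounds.

\emph{Hardness.} For Muller objectives, take the hub from Theorem~\ref{one} with initial
vertex $h$. As shown there, the system wins almost surely against all best responses if
and only if $\beta$ is admissible. So a solution exists if and only if
$B_\chi\ne\emptyset$, which is $\Sigma_2^p$-hard to decide.

For TR objectives, take a CNF formula. For each literal $\ell$, the system owns a switch
$P_\ell=\sw([1,1],[1,0])$ with setting $p_\ell$. Nature starts by moving uniformly to the
following vertices of player $1$. For each clause there is a vertex whose successors are
$[0,\hf]$ and the $P_\ell$ for the literals of the clause. For each variable $x$ there is
a vertex with two successors: $[1,\tfrac13]$, and a nature vertex that moves uniformly to
$P_x$, $P_{\neg x}$ and $[0,0]$. The settings form a solution if and only if every clause
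has a literal with $p_\ell>\hf$ and $p_x+p_{\neg x}<1$ for every $x$. In a solution, the
literals with $p_\ell>\hf$ are consistent and satisfy the formula. Conversely, a
satisfying assignment gives a solution with $p_\ell=\tfrac23$ for true literals and
$p_\ell=0$ for false ones.
\end{proof}

\subsection{Stationary-Positional-NCRSP}

In this variant, the system is stationary, while the strategies and deviations of the
environment are positional. It was shown to be in NEXPSPACE in \cite{KTS24b}.

\begin{corollary}
Stationary-Positional-Muller-NCRSP is in PSPACE.
\end{corollary}
\begin{proof}
The problem asks for $\alpha^0$ such that, for every $0/1$-valued $\alpha^{-0}$, either
$\Pay_0\ge\mu$ or some environment player has a profitable $0/1$-valued deviation.
Quantify the payoff vectors of a profile in the same block as the profile, and define them
by the formulas $\psi^{pay}_i$. The resulting sentence has three blocks and only
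deterministic queries, so Proposition~\ref{pspace} applies.
\end{proof}

The bound also holds if arbitrary deviations are allowed. In that case, add the conditions
$\alpha_{vw}\in\{0,1\}$ to $\psi^{env}$ in \eqref{sentence}.

\section{Conclusion}

Section~\ref{stat} showed that Stationary-NCRSP is $\SR2^{\NP}$-complete for Muller
objectives and $\SR2$-complete for parity and TR objectives, already with two environment
players. In particular, the upper bound falls from 3-EXPTIME to PSPACE.
Section~\ref{others} gave the exact complexity for one environment player, and for the
threshold $1$ with one or at least three environment players.

We have not determined the exact complexity for the threshold $1$ with two environment
players. Our reductions also rely on random moves of nature, so the complexity on arenas
without such moves remains to be studied.

\end{document}
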